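# Stationary Points of Arbitrary Monotone Losses Recover Unimodal Elliptical CRFs and Homogeneous Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust losses make structured learning non-convex. Wald, Noy, Wiesel and Elidan showed that the population stationary points are nevertheless correct for zero-mean Gaussian scale mixtures, if the loss is concave and grows at least logarithmically. This leaves out conditional models, as well as the trimmed and bounded losses of high-breakdown statistics.

We show that the loss only has to be non-decreasing. If the data density is a strictly decreasing function of the true energy, then every population stationary point equals the true model up to scale. This holds for elliptical conditional random fields (CRFs) with any linear structure and any input distribution, and for non-Gaussian fields with homogeneous energies. The condition on the density cannot be dropped.

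We also prove a finite-sample version for CRFs with scale-mixture noise. It assumes a small positive and negative moment of the noise scale, and sub-Gaussian, anti-concentrated inputs. For the trimmed likelihood and a class of bounded-weight losses, all stationary points have squared error $\tilde O(p/m)$ with $p$ parameters and $m\ge\tilde\Omega(p)$ samples, regardless of conditioning. Under these assumptions, the concentration steps of FAST-MCD and FAST-LTS reach the parametric rate, up to a logarithm, from every starting point.

## 1 Introduction

Forecasting river levels or stock returns means predicting many dependent quantities from heavy-tailed data. A common recipe starts from a Gaussian random field whose structure encodes the dependence. It passes the squared residual through a robust loss and fits the model by iterative reweighting. The objective is non-convex, and reweighting only seeks a stationary point. The value of the recipe therefore depends on whether stationary points can be wrong.

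Wald et al. [1] gave a first answer for general linear structures. They treat zero-mean Gaussian scale mixtures, infinite data, and concave losses whose derivative $\psi$ makes $t\psi(t)$ non-decreasing. Their proof compares the eigenvalues of two commuting matrices. They note that the trimmed loss violates their assumption, and they leave conditional random fields as an open problem.

Both gaps matter. Prediction calls for a conditional model, since inputs are rarely elliptical. Moreover, a loss with non-decreasing $t\psi(t)$ never discards a distant sample. The estimators that do, such as the minimum covariance determinant (MCD), least trimmed squares (LTS) and S-estimators, are computed by local search. Their classical theory describes the global optimum.

We close both gaps with one observation. Fix a wrong model and consider a level set, or *shell*, of its energy. The loss gives all points of the shell the same weight, while the data prefer the points of low true energy. Thus every shell pushes the model toward the truth, and no choice of non-negative weights can cancel the push. This leads to three results.

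- **Every monotone loss works (Theorem 1).** For well-specified data with a strictly decreasing density generator, all population stationary points are correct up to scale. This covers elliptical CRFs and non-Gaussian models such as total variation fields.
- **The condition on the data is exact (Proposition 1).** For positive, continuously differentiable elliptical generators in dimension at least two, strict decrease is also necessary.
- **Nearly linearly many samples suffice (Theorem 2).** Under Assumptions 2 and 3, the squared error of any point at which a reweighting step makes little progress is at most a constant times that progress plus $\tilde O(p/m)$. The bound is uniform over the whole non-compact parameter space.

## 2 Formal setting

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R^n$ for $i\le m$. A *linear structure* is an injective linear map $w\mapsto(\Gamma(w),\Theta(w))$ on $\mathbb R^p$, where $\Gamma(w)$ is symmetric $n\times n$ and $\Theta(w)$ is $n\times d$. On the cone $W=\{w:\Gamma(w)\succ0\}$, define the regressor and the squared residual

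$$\mu_w(x)=-\Gamma(w)^{-1}\Theta(w)x,\qquad q_w(x,y)=(y-\mu_w(x))^\top\Gamma(w)(y-\mu_w(x)).$$

For a loss $\rho$, the robust CRF objective is

$$(RCRF)\qquad \hat{\mathcal L}(w)=\frac1m\sum_{i=1}^m\rho\big(q_w(x_i,y_i)\big)-\log|\Gamma(w)|.\tag{1}$$

Our $\rho(t)$ is written $\rho(\sqrt t)$ in [1], whose theorem concerns $d=0$. We also consider the trimmed likelihood

$$(TCRF)\qquad \hat{\mathcal L}(w)=\frac1h\sum_{i\in S(w)}q_w(x_i,y_i)-\log|\Gamma(w)|,\tag{2}$$

where $S(w)$ indexes the $h$ smallest residuals, with ties broken arbitrarily. Without structural constraints, (2) gives the MCD when $x\equiv1$, and LTS when $n=1$.

A *monotone loss* is a locally absolutely continuous function $\rho$ on $(0,\infty)$ with derivative $\psi\ge0$. Table 1 gives examples.

| Loss | Weight $\psi(t)$ | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Gaussian, generalized Gaussian | $\beta t^{\beta-1}$ | yes | no |
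| Tyler | $n/t$ | yes | no |
| Huber | $c\min\{1,\sqrt{\tau/t}\}$ | yes | no |
| Student | $(n+\ell)/(\ell+t)$ | yes | constants depend on $n/\ell$ |
| Trimmed | $c\,\mathbf 1\{t\le\tau\}$ | yes | constants depend on $c,\ \tau/n$ |
| Tukey's biweight | $c(1-t/\tau)_+^2$ | yes | constants depend on $c,\ \tau/n$ |

Table 1: Examples of monotone losses.

The population analysis uses only one property of this model.

**Definition 1** *Let $\lambda$ be a $\sigma$-finite measure on labels, $T(x,y)\in\mathbb R^p$ a feature map, and $W\subset\mathbb R^p$ an open convex cone. They form a **scaling field** of index $k>0$ if, for all $w\in W$ and all $x$,*

$$\int e^{-\langle w,T(x,y)\rangle}\,d\lambda(y)=e^{A(w)-b(w,x)},\tag{3}$$

*where $A$ and $b$ are twice differentiable in $w$ and satisfy*

$$A(\beta w)=A(w)-k\log\beta,\qquad b(\beta w,x)=\beta\, b(w,x)\qquad(\beta>0).$$

*The **energy** of $w$ is $q_w(x,y)=\langle w,T(x,y)\rangle-b(w,x)$.*

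**Application to structured regression** Take $\langle w,T\rangle=y^\top\Gamma y+2y^\top\Theta x$ and $d\lambda=\pi^{-n/2}dy$. Then (3) holds with $k=n/2$, $A=-\frac12\log|\Gamma|$ and $b=-x^\top\Theta^\top\Gamma^{-1}\Theta x$. The energy is the squared residual above.

**Application to non-Gaussian fields** Let $T:\mathbb R^n\to\mathbb R^p$ be continuous and positively homogeneous of degree $\alpha>0$. Let $W$ consist of the $w$ with $\langle w,T(y)\rangle>0$ for all $y\neq0$. A change of variables gives (3) for Lebesgue measure, with $k=n/\alpha$ and $b=0$. Examples include positive polynomial forms and the edge-preserving fields [2]

$$q_w(y)=\sum_{(i,j)\in E}w_{ij}|y_i-y_j|^\alpha+\sum_iw_i|y_i|^\alpha .$$

For a scaling field, the population version of (1) and its gradient are

$$\mathcal L(w)=\mathbb E\,\rho(q_w)+2A(w),\qquad \nabla\mathcal L(w)=\mathbb E\big[\psi(q_w)\nabla_wq_w\big]+2\nabla A(w).\tag{4}$$

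We take the second formula as the definition of $\nabla \mathcal L(w)$ whenever its integrand is integrable, and call $w$ *stationary* if it vanishes. Since $\psi$ is arbitrary, this includes the estimating equations of S-functionals and of the population version of (2). Their multipliers and cut-offs are absorbed into $\psi$.

## 3 Related work

*Structured elliptical losses:* The closest work is [1], from which we take the idea of testing the gradient against $w$ and the true parameter only. Gaussian CRFs are convex [3]. Robust graphical models have been studied through hidden convexity [4], asymptotics [5] and trimming [6].

*Unstructured elliptical losses:* Uniqueness of M-estimators is classical under growth conditions on $t\psi(t)$ [7]. Tyler's estimator now has optimal sample bounds and a convergence theory [8, 9]. These results do not cover bounded losses.

*High-breakdown estimators:* At unimodal elliptical distributions, the *global* optimizers that define the S, MCD and multivariate LTS functionals are correct [10–13]. In practice, MCD and LTS are computed by concentration steps from many starts [14, 15]. Hawkins and Olive [16] stressed that the theory of the global optimum does not transfer to such algorithms. Our results concern all stationary points, and so apply to the algorithms themselves.

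*Non-convex robust learning:* The role of unimodality for redescending location estimators goes back to [17]. Mei et al. [18] analyze the landscape of scalar regression with a fixed scale on a bounded domain. Other estimators have been designed for adversarial outliers [19, 20], which we do not consider.

*Related ideas:* Densities that are functions of a homogeneous energy are the $v$-spherical laws of [21]. Definition 1 is close to the reproductive exponential families of [22]. Monotonicity arguments akin to our shell inequality appear in single-index regression [23, 24].

## 4 Globally optimal learning for monotone losses

We place the assumption on the data rather than on the loss.

**Assumption 1** *For some $w^*\in W$, the density of $y$ given $x$ with respect to $\lambda$ is $f_x(q_{w^*}(x,y))$, where each $f_x:(0,\infty)\to(0,\infty)$ is strictly decreasing.*

The law of $x$ is arbitrary, and the generator $f_x$ is unknown and may vary with $x$. Every mixture of the models $\beta w^*$ over $\beta>0$ qualifies. In the quadratic case these mixtures are the spherically invariant random vectors of [1].

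For $w\in W$, define

$$a=-\frac{\langle\nabla A(w),w^*\rangle}{k},\qquad \varphi=\langle\nabla_wq_w,\;w^*-aw\rangle .$$

The direction $w^*-aw$ leaves $A$ unchanged to first order. Let $\mathbb E_w$ denote expectation under the density proportional to $e^{-q_w(x,\cdot)}$, with $x$ fixed.

**Lemma 1** *Fix $x$. The difference $q_{w^*}-\varphi$ equals $aq_w$ plus a constant. Under $\mathbb E_w$, the energy $q_w$ has the Gamma$(k)$ law, $\mathbb E_w[\varphi\mid q_w]=0$, and $\mathbb E_w[\varphi^2\mid q_w]$ is a polynomial in $q_w$.*

Thus on each shell of $q_w$, the variable $\varphi$ is the true energy minus its average over the shell.

**Corollary 1 (shell inequality)** *Suppose that $y$ given $x$ has density $f_x(q_{w^*})$ and that $\psi(q_w)\varphi$ is integrable. Then*

$$\mathbb E[\psi(q_w)\varphi\mid x]=\int\psi(q_w)\,\varphi\,\big[f_x(q_{w^*})-f_x(q_{w^*}-\varphi)\big]\,d\lambda .\tag{5}$$

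*Under Assumption 1 the integrand is non-positive, and it is negative wherever $\psi(q_w)\varphi\ne0$.*

Both statements are proved in the supplementary material. They give our first main result.

**Theorem 1** *Consider any scaling field and any monotone loss, and let Assumption 1 hold. If $w$ is stationary, then $q_w=c\,q_{w^*}$ almost surely for a constant $c>0$. For an elliptical CRF this means that*

$$\Gamma(w)=c\,\Gamma(w^*)\qquad\text{and}\qquad\mu_w(x)=\mu_{w^*}(x)\ \text{ almost surely.}$$

*If $\mathcal L$ is finite on $W$, then $w$ minimizes $\mathcal L$ on $\{w':A(w')=A(w)\}$. If in addition $t\psi(t)$ is non-decreasing, then $w$ minimizes $\mathcal L$ on $W$.*

**Proof** Euler's identities $\langle\nabla q_w,w\rangle=q_w$ and $\langle\nabla A,w\rangle=-k$ give

$$\langle\nabla\mathcal L(w),w\rangle=\mathbb E[\psi(q_w)q_w]-2k,\qquad\langle\nabla\mathcal L(w),w^*-aw\rangle=\mathbb E[\psi(q_w)\varphi].\tag{6}$$

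Both expressions vanish. By Lemma 1 the law of $q_w$ is absolutely continuous, so the first equation shows that $\{t:\psi(t)>0\}$ has positive Lebesgue measure.

By the second equation and Corollary 1, for almost every $x$ we have $\varphi=0$ $\lambda$-almost everywhere on $\{\psi(q_w)>0\}$. The polynomial $\mathbb E_w[\varphi^2\mid q_w=t]$ therefore vanishes on a set of positive measure, and hence identically. So $\varphi=0$, and $q_{w^*}$ equals $aq_w$ plus a constant. With respect to $\lambda$, both energies have essential range $[0,\infty)$. This forces $a>0$ and the constant to be zero, which proves the first claim with $c=1/a$.

Now let $w'\in W$, and choose $u$ with $A(e^uw)=A(w')$. By Lemma 1 and (3), the sets $\{q_{w'}\le t\}$ and $\{e^uq_w\le t\}$ have the same $\lambda$-measure. The second is a superlevel set of the data density, so its probability is at least that of the first. Since $\rho$ is non-decreasing, $\mathcal L(w')\ge\mathcal L(e^uw)$. The case $u=0$ is the second claim.

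If $t\psi(t)$ is non-decreasing, then $\rho(e^ut)\ge\rho(t)+ut\psi(t)$. Together with (6), this gives $\mathcal L(e^uw)\ge\mathcal L(w)$. ∎

Fixing $A$ is necessary in general, since a bounded loss makes $\mathcal L$ unbounded below along rays. The scale $c$ has no effect on the regressor.

**Proposition 1** *Let $n\ge2$ and let $y$ have density $f(\|y\|^2)$, where $f$ is positive and continuously differentiable on $(0,\infty)$. If $f$ is not strictly decreasing, then some two-dimensional structure containing $I$ and some smooth monotone loss have a stationary point that is not a multiple of $I$.*

**Proof** The function $f$ is non-decreasing on some open interval $J_1$. By integrability, it is strictly decreasing on some open interval $J_2$. Choose smooth non-zero functions $\psi_j\ge0$ with compact support in $J_j$.

Take a non-scalar $\Gamma$ and the structure $\operatorname{span}\{I,\Gamma\}$. At $\Gamma$ we have $\varphi=\|y\|^2-aq_w$, which is non-zero almost everywhere. If $\Gamma$ is close enough to $I$, then $\|y\|^2$ and $aq_w$ lie in $J_j$ whenever $\psi_j(q_w)>0$. By (5), the numbers $e_j=\mathbb E[\psi_j(q_w)\varphi]$ satisfy $e_1\ge0>e_2$.

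Let $\psi$ be the multiple of $|e_2|\psi_1+e_1\psi_2$ with $\mathbb E[\psi(q_w)q_w]=n$. Both derivatives in (6) vanish, and their directions span the structure. ∎

**Optimization via reweighting** At a point $w$, write $q_i=q_w(x_i,y_i)$. Set $\psi_i=\psi(q_i)$ for objective (1), and $\psi_i=\frac mh\mathbf 1\{i\in S(w)\}$ for objective (2). Define

$$G_w(w')=\frac1m\sum_i\psi_i\,q_{w'}(x_i,y_i)-\log|\Gamma(w')|,\qquad\Delta(w)=G_w(w)-\inf_{w'\in W}G_w(w').$$

The function $G_w$ is a convex Gaussian CRF loss. Hence the empirical stationarity equation $\nabla G_w(w)=0$ holds exactly when $\Delta(w)=0$. For (2), and for (1) with concave $\rho$,

$$\hat{\mathcal L}(w')-\hat{\mathcal L}(w)\le G_w(w')-G_w(w).\tag{7}$$

So minimizing $G_w$ lowers the objective by at least $\Delta(w)$. For (1), Algorithm 1 is the conditional form of the method in [1]. For (2), it performs the concentration steps of [14, 15].

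---
**Algorithm 1** Reweighting for robust CRFs

**Require:** samples, any $w_0\in W$, a tolerance $\kappa$

**for** $j=0,1,\dots$ **do**

1. Compute the weights at $w_j$ and set $w_{j+1}=\arg\min G_{w_j}$.
2. If $\Delta(w_j)\le\kappa$, return $w_j$.

---

## 5 Finite samples

We now consider the elliptical CRF with $m$ samples. Write $\Gamma^*=\Gamma(w^*)$ and $\mu^*=\mu_{w^*}$.

**Assumption 2** *We have $y=\mu^*(x)+\nu\,\Gamma^{*-1/2}g$, where $g\sim\mathcal N(0,I)$ is independent of $(x,\nu)$. For some $L\ge2$:*

- *The texture $\nu>0$ satisfies $\mathbb E\nu^{1/L}+\mathbb E\nu^{-1/L}\le L$.*
- *The matrix $\mathbb E xx^\top$ is nonsingular. Whenever $\mathbb E(v^\top x)^2=1$, we have $\mathbb Ee^{(v^\top x)^2/L}\le2$ and $\mathbb P(|v^\top x|\le t)\le Lt$ for all $t>0$.*

The noise may be Cauchy or heavier, and the texture may depend on $x$. The input condition allows no inputs, an intercept, or Gaussian inputs with an intercept.

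**Assumption 3** *For some $K\ge2$, one of the following holds.*

**(a)** *The objective is (2), with $1/K\le h/m\le1-1/K$.*

**(b)** *The objective is (1), $\rho(0)=0$, $\psi$ is non-increasing, $0\le\psi(t)\le K\min\{1,n/t\}$, and $t\psi(t)\ge(1+1/K)n$ for $t\ge Kn$.*

**(c)** *As in (b), but with $t\psi(t)\le(1-1/K)n$ for $t\ge Kn$.*

Here $a=\operatorname{Tr}(\Gamma^{-1}\Gamma^*)/n$, where $\Gamma=\Gamma(w)$. We measure the error in shape and in prediction by

$$\operatorname{err}(w)^2=\big\|a^{-1}\Gamma^{-1/2}\Gamma^*\Gamma^{-1/2}-I\big\|_F^2+\mathbb E\big\|\Gamma^{*1/2}(\mu_w(x)-\mu^*(x))\big\|^2 .$$

For $\delta\in(0,1)$, put

$$N=\frac{3mn(d+1)}{\delta},\qquad\kappa=\frac{p\log N}{m}.$$

Below, $c$ and $C$ denote positive constants that depend only on $K$ and $L$, and may change from line to line.

**Theorem 2** *Let Assumptions 2 and 3 hold, and suppose $\kappa\le c$. With probability at least $1-\delta$, every $w\in W$ with $\Delta(w)\le c$ satisfies*

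$$\operatorname{err}(w)^2\le C\big(\Delta(w)+\kappa\big).$$

*In particular, every stationary point has $\operatorname{err}(w)^2\le Cp\log N/m$.*

Up to the logarithm, this is the usual parametric rate. The dimensions enter $\kappa$ only through that logarithm, and the conditioning of $\Gamma^*$ does not enter at all.

**Corollary 2** *In cases (a) and (b), on the same event and for every $w_0\in W$, Algorithm 1 is well defined. It stops after at most*

$$1+\frac{\hat{\mathcal L}(w_0)+\log|\Gamma^*|+Cn}{\kappa}$$

*steps, and returns a point with $\operatorname{err}^2\le C\kappa$.*

For the proofs, replace $y$ by $\Gamma^{*1/2}(y-\mu^*(x))$ and whiten $x$. This maps the structure to another linear structure, preserves $q_w$, $\Delta$ and $\operatorname{err}$, and adds $\log|\Gamma^*|$ to the objective. We may therefore assume

$$\Gamma^*=I,\qquad\mu^*=0,\qquad y=\nu g,\qquad\mathbb Exx^\top=I.$$

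With $\Sigma=\Gamma^{-1}$, $\mu=\mu_w(x)$ and $a=\operatorname{Tr}\Sigma/n$, define

$$D=\|\Sigma/a-I\|_F,\qquad s^2=\frac{\mu^\top\Sigma\mu}{a^2},\qquad r^2=D^2+\mathbb Es^2,$$

$$\zeta=\frac\varphi a=\frac{\|y\|^2-\|\mu\|^2}{a}-q_w,\qquad\bar q=\operatorname{Tr}\Gamma+\mathbb E\mu^\top\Gamma\mu .$$

A subscript $i$ denotes evaluation at sample $i$. We need two lemmas, both proved in the supplementary material.

**Lemma 2** *(i) For each $\eta>0$ there is $M=M(\eta,L)$ such that, for every $w\in W$ and every matrix $B$, each of the following events has probability at least $1-\eta$:*

$$\bar q/M\le q_w\le M\bar q,\qquad\|Bx\|^2\ge\mathbb E\|Bx\|^2/M,\qquad1/M\le\nu\le M .$$

*(ii) If $\kappa\le c$, then with probability at least $1-\delta/2$ all $\|x_i\|$ and $\|y_i\|$ are at most $N^C$, and for all $w\in W$ and all intervals $J$,*

$$\Big|\frac1m\#\{i:q_i\in J\}-\mathbb P(q_w\in J)\Big|\le C\sqrt\kappa .$$

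**Lemma 3 (empirical shell inequality)** *Let $\psi$ be non-increasing with $0\le\psi(t)\le K\min\{1,n/t\}$, and let $\kappa\le1$. For $M\ge1$, let $\mathcal P_M$ be the set of $w\in W$ with*

$$\bar q\le Mn,\qquad a\le N^M,\qquad\mathbb P\big(q_w\ge n/M,\ \psi(q_w)\ge1/M\big)\ge1/M .$$

*On the event of Lemma 2(ii), outside a further event of probability at most $\delta/2$, all $w\in\mathcal P_M$ and all weights $\psi_i\in[\psi(q_i+),\psi(q_i-)]$ satisfy*

$$\frac1m\sum_i\psi_i\zeta_i\le-c\,r\min\{1,r\}+Cr\sqrt\kappa+C\kappa,\qquad\frac1m\sum_is_i^2\le C(r^2+\kappa).\tag{8}$$

*Here $\psi(0-)=\psi(0)$, and the constants also depend on $M$.*

**Proof of Theorem 2** Let $\eta_0=1/(16K^2)$, and work on the event of Lemma 2(ii). There is a constant $M_0$ such that, for every $w$,

$$\text{all but }\eta_0m\text{ samples satisfy }\quad\bar q/M_0\le q_i\le M_0\bar q.\tag{9}$$

Fix $w$ with $\Delta(w)\le c$. In all three cases $\psi_i\le K$.

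*Step 1: two consequences of small progress.* Put $z=\frac1{mn}\sum_i\psi_iq_i$. Minimizing $G_w(\beta w)$ over $\beta>0$ gives $\Delta(w)\ge n(z-1-\log z)$. For small $c$, it follows that

$$|z-1|\le1/(4K).\tag{10}$$

Next, $q_{w+w^*/a}\le q_w+\|y\|^2/a$ and $|I+\Sigma/a|\ge1+n\ge2$. Hence

$$\Delta(w)\ge\log2-K\max_i\|y_i\|^2/a,$$

which gives $a\le N^C$.

*Step 2: inequality (8) applies.* Consider cases (b) and (c) first. Suppose that $\bar q\ge M_0Kn$. Then (9) gives $z\ge(1-\eta_0)(1+1/K)$ in case (b), and $z\le1-1/K+K\eta_0$ in case (c). Both contradict (10), so $\bar q\le M_0Kn$.

Since $z\ge3/4$ and $\psi_iq_i\le Kn$, at least $m/(2K)$ samples have $\psi_iq_i\ge n/4$. By (9), at least $m/(4K)$ of them also have $q_i\le M_0^2Kn$. These samples satisfy

$$q_i\ge n/(4K),\qquad\psi(q_i)\ge1/(4KM_0^2).$$

As $\psi$ is monotone, these two conditions define an interval of values of $q_i$. Lemma 2(ii) now gives $w\in\mathcal P_M$ for a constant $M$, so Lemma 3 applies.

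In case (a), let $\tau$ be the $h$-th smallest residual. The mean residual on $S(w)$ is $zn$. By (9) and (10),

$$\frac{\bar q}{2M_0}\le zn\le\frac{5n}4,\qquad\frac{3n}4\le\tau\le M_0\bar q\le3M_0^2n .$$

Also, at least $h/2$ residuals lie in $[\tau/M_0^2,\tau]$. Lemma 2(ii) therefore gives $(n/\tau)w\in\mathcal P_M$ for the fixed function $\psi(t)=\mathbf 1\{t\le n\}$ and a constant $M$. Lemma 3 applies at that point with the weights $\mathbf 1\{i\in S(w)\}$. The rescaling multiplies $\zeta$ and $s^2$ by $n/\tau$ and preserves $D$. Both $n/\tau$ and $m/h$ lie between positive constants, so (8) holds at $w$ with other constants.

In every case, membership in $\mathcal P_M$ and Lemma 2(i) also give $\bar q\ge cn$.

*Step 3: a descent step.* Let $w_t=(1-t)w+(t/a)w^*$ with $0<t\le1/2$. Completing the square,

$$q_{w_t}=(1-t)q_w+\frac ta\|y\|^2-\frac ta\,\mu^\top\Big(I+\frac{t\,\Sigma}{(1-t)a}\Big)^{-1}\mu\;\le\;q_w+t\zeta+2t^2s^2,$$

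where we used $(I+B)^{-1}\succeq I-B$ for $B\succeq0$. The matrix $t(\Sigma/a-I)$ has zero trace and eigenvalues at least $-1/2$, so

$$-\log|\Gamma(w_t)|+\log|\Gamma|=-\log|I+t(\Sigma/a-I)|\le t^2D^2 .$$

If $r$ exceeds a large constant times $\sqrt\kappa$, then (8) yields

$$G_w(w_t)-G_w(w)\le-c\,t\,r\min\{1,r\}+Ct^2r^2 .$$

Taking $t$ to be a small multiple of $\min\{1,r\}/r$ gives $\Delta(w)\ge c\min\{1,r^2\}$. Thus $\min\{1,r^2\}\le C(\Delta(w)+\kappa)$ for every value of $r$. The right side is small, so $r^2\le C(\Delta(w)+\kappa)$.

*Step 4: from $r$ to the error.* We now have $D\le1/2$, so $\Sigma\succeq(a/2)I$. Consequently $\mathbb E\|\mu\|^2\le2ar^2$, and

$$cn\le\bar q\le2n/a+4r^2 .$$

Since $r$ is small, this gives $a\le C$. Hence $\operatorname{err}(w)^2=D^2+\mathbb E\|\mu\|^2\le Cr^2$. ∎

**Proof of Corollary 2** In case (b), $\rho(t)\ge(1+1/K)\,n\log_+(t/(Kn))$. By (9), every $w\in W$ therefore satisfies

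$$\hat{\mathcal L}(w)+\log|\Gamma|\ \ge\ \begin{cases}\bar q/(2M_0)&\text{in case (a)},\\[2pt] \big(1+\frac1{2K}\big)\,n\log_+\!\big(\bar q/(M_0Kn)\big)&\text{in case (b)}.\end{cases}$$

Since $\log|\Gamma|\le n\log(\bar q/n)$, we get $\hat{\mathcal L}\ge-Cn$.

On a sublevel set of $\hat{\mathcal L}$, the same bounds keep $\bar q$ bounded and $|\Gamma|$ bounded away from zero. Sublevel sets are thus compact in $W$, and (7) shows that each $G_w$ attains its minimum. Each step before stopping lowers $\hat{\mathcal L}$ by more than $\kappa$, which bounds the number of steps. Theorem 2 applies to the returned point. ∎

## 6 Conclusion and future work

In a well-specified scaling field with a strictly decreasing generator, no monotone loss has a population stationary point other than a multiple of the truth. For elliptical CRFs under Assumptions 2 and 3, the conclusion holds approximately once the sample size is nearly linear in the number of parameters.

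Several questions remain open. Our data model allows outliers that arise through the texture, but not adversarial ones. Theorem 2 locates all empirical stationary points without asserting that they coincide, or in case (c) that one exists. Its constants for the Student loss depend on $n/\ell$, and it does not cover the losses marked "no" in Table 1. A finite-sample theory for the non-Gaussian fields of Section 2 would require concentration estimates on their shells.

# Supplementary Material

## A Proofs of Lemma 1 and Corollary 1

**Proof of Lemma 1** Fix $x$, and write $q=q_w$ and $v=w^*-aw$. By Euler's identity for $b$,

$$\varphi=\langle v,T\rangle-\langle\nabla b(w,x),v\rangle=q_{w^*}-aq+b(w^*,x)-\langle\nabla b(w,x),w^*\rangle .$$

This is the first claim. Applying (3) at $\beta w$ gives $\int e^{-\beta q}d\lambda=e^{A(w)}\beta^{-k}$. Hence under $\mathbb E_{\beta w}$ the variable $q$ is Gamma with shape $k$ and rate $\beta$.

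The derivatives of the log-partition function give the mean and variance of $\langle v,T\rangle$. Homogeneity gives $\nabla A(\beta w)=\beta^{-1}\nabla A(w)$ and $\nabla b(\beta w,x)=\nabla b(w,x)$, and we have $\langle\nabla A(w),v\rangle=0$. Therefore

$$\mathbb E_{\beta w}\varphi=0,\qquad\mathbb E_{\beta w}\varphi^2=\frac{c_2}{\beta^2}+\frac{c_1}\beta=\mathbb E_{\beta w}\Big[\frac{c_2\,q^2}{k(k+1)}+\frac{c_1\,q}k\Big],$$

where $c_2=v^\top\nabla^2A(w)v$ and $c_1=-v^\top\nabla^2b(w,x)v$. These identities hold for every $\beta>0$, and $\mathbb E_{\beta w}$ is the tilt of $\mathbb E_w$ by $e^{-(\beta-1)q}$. By uniqueness of Laplace transforms, $\mathbb E_w[\varphi\mid q]=0$ and $\mathbb E_w[\varphi^2\mid q]$ equals the polynomial in brackets. ∎

**Proof of Corollary 1** By Lemma 1, $q_{w^*}-\varphi=\mathbb E_w[q_{w^*}\mid q]$ is a function of $q$, and it is positive almost everywhere. Let

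$$B_j=\{q\le j,\ \ \psi(q)f_x(q_{w^*}-\varphi)\le j\}.$$

The function $\mathbf 1_{B_j}\psi(q)f_x(q_{w^*}-\varphi)e^{q}$ is bounded and depends only on $q$. Since $\mathbb E_w[\varphi\mid q]=0$,

$$\int_{B_j}\psi(q)\,\varphi\,f_x(q_{w^*}-\varphi)\,d\lambda=0 .$$

This proves (5) with both sides restricted to $B_j$. Let $j\to\infty$. The left side converges by dominated convergence. Under Assumption 1 the integrand on the right has the stated sign, so the right side converges by monotone convergence. For a general $f_x$, the right side of (5) is understood as this limit. In Proposition 1 its integrand is bounded with compact support, so it is an ordinary integral. ∎

## B Proof of Lemma 2

**Part (i):** The bounds on $\nu$ follow from Markov's inequality. So does the upper bound on $q_w$, because $q_w\le2\nu^2g^\top\Gamma g+2\mu^\top\Gamma\mu$.

For the lower bounds we use the following fact. If $Z_j\ge0$, $c_j\ge0$ and $\mathbb P(Z_j<\epsilon^2c_j)\le\eta$ for every $j$, then

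$$\mathbb P\Big(\sum_jZ_j<\frac{\epsilon^2}2\sum_jc_j\Big)\le2\eta .$$

This is Markov's inequality for $\sum_jc_j\mathbf 1\{Z_j<\epsilon^2c_j\}$. Applied to the rows of $B$, it gives the claim on $\|Bx\|^2$.

Given $(x,\nu)$, write $q_w=\sum_j\gamma_j(\nu g_j-\mu_j)^2$ in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_j$. A Gaussian variable with second moment one has density bounded by an absolute constant on $[-1/2,1/2]$. Hence

$$\mathbb P\big((\nu g_j-\mu_j)^2<\epsilon^2(\nu^2+\mu_j^2)\mid x,\nu\big)\le C\epsilon .$$

By the fact above, $q_w\ge\frac{\epsilon^2}2(\nu^2\operatorname{Tr}\Gamma+\mu^\top\Gamma\mu)$ with probability at least $1-C\epsilon$. Combining this with the lower bounds on $\nu$ and on $\|\Gamma^{-1/2}\Theta x\|^2=\mu^\top\Gamma\mu$ finishes part (i).

**Part (ii):** The norm bounds follow from Markov's inequality and a union bound. For each sample,

$$|\Gamma|\,(q_w-\tau)=|\Gamma|\,(y^\top\Gamma y+2y^\top\Theta x-\tau)+x^\top\Theta^\top\operatorname{adj}(\Gamma)\,\Theta x$$

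is a polynomial of degree at most $n+1$ in the $p+1$ variables $(w,\tau)$. Warren's bound states that $m\ge p+1$ such polynomials have at most $(8e(n+1)m/(p+1))^{p+1}$ sign patterns [25].

The Vapnik–Chervonenkis inequality states that, for a class of sets with at most $S$ patterns on $m$ points, the largest deviation of empirical from true probabilities exceeds $\epsilon$ with probability at most $8Se^{-m\epsilon^2/32}$ [26]. Apply it to the sets $\{q_w\le\tau\}$ and $\{q_w<\tau\}$ with $\epsilon=C\sqrt\kappa$. Intervals are handled by taking differences. ∎

## C Proof of Lemma 3

We first analyze a single shell, then a single $w\in\mathcal P_M$, and finally pass to a net. Constants may depend on $K$, $L$ and $M$. We use standard properties of sub-Gaussian and sub-exponential variables [27]. Write $q=q_w$, and note that $a\ge n/\operatorname{Tr}\Gamma\ge1/M$. If $r=0$, then $\zeta=s=0$, so assume $r>0$.

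**A single shell:** Write $y=\mu+\sqrt q\,\Sigma^{1/2}\theta$ with $\|\theta\|=1$. Then

$$\zeta=q\,\theta^\top(\Sigma/a-I)\theta+2\sqrt q\;\theta^\top\Sigma^{1/2}\mu/a .\tag{11}$$

Given $(x,\nu,q)$, the density of $\theta$ relative to the uniform law is proportional to $e^{-\gamma\zeta}$, where $\gamma=a/(2\nu^2)$.

Let $\zeta^0$ have the law of (11) for uniform $\theta$. It has mean zero and variance

$$\sigma^2=\frac{2q^2D^2}{n(n+2)}+\frac{4qs^2}{n}.$$

For uniform $\theta$, the variable $\sqrt n\,\theta^\top v$ has sub-Gaussian norm at most $C\|v\|$. For traceless symmetric $B$, the variable $n\theta^\top B\theta$ has sub-exponential norm at most $C\|B\|_F$. The latter follows from the Gaussian case by Jensen's inequality, since $n\theta^\top B\theta=\mathbb E[g^\top Bg\mid g/\|g\|=\theta]$. Thus $\zeta^0$ has conditional sub-exponential norm at most $C\sigma$.

It follows that for a small absolute constant $c_0$ and $0\le u\le c_0/\sigma$, conditionally on $(x,\nu,q)$,

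$$1\le\mathbb Ee^{-u\zeta^0}\le2,\qquad\mathbb E\,\zeta^0e^{-u\zeta^0}\le-u\sigma^2+Cu^2\sigma^3\le-\frac{u\sigma^2}2,\qquad\mathbb E(\zeta^0)^2e^{-u\zeta^0}\le C\sigma^2 .$$

Let $\zeta'$ have the law of $\zeta^0$ tilted by $e^{-u\zeta^0}$, where $u=\min\{\gamma,c_0/\sigma\}$. Then

$$\mathbb E[\zeta'\mid x,\nu,q]\le-\tfrac14\min\{\gamma\sigma^2,c_0\sigma\},\qquad\mathbb E[\zeta'^2\mid x,\nu,q]\le C\sigma^2 .\tag{12}$$

The tilted laws have monotone likelihood ratios, so they decrease stochastically in $u$. Coupling by conditional quantiles, we may assume

$$\zeta\le\zeta'\le\zeta^0 .$$

**Bracketing the weights:** Let $\eta=N^{-C_1}$, where $C_1\ge1$ is a large constant chosen below. Put

$$\psi^+=\psi((q-\eta)_+),\qquad\psi^-=\psi(q+\eta),\qquad X=\psi^+\zeta_+-\psi^-\zeta_- ,$$

where $\zeta_\pm$ are the positive and negative parts of $\zeta$. Any weight in $[\psi^-,\psi^+]$, multiplied by $\zeta$, is at most $X$.

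Define $X'$ in the same way from $\zeta'$, so that $X\le X'$. Since $\psi^+\le2K\min\{1,n/q\}$, we have

$$\psi^+\sigma\le C(D+s).\tag{13}$$

**The mean:** We have $X'=\psi^+\zeta'+(\psi^+-\psi^-)\zeta'_-$. By (12),

$$\mathbb EX'\le-\tfrac14\,\mathbb E\big[\psi^+\min\{\gamma\sigma^2,c_0\sigma\}\big]+C\,\mathbb E\big[(\psi^+-\psi^-)\sigma\big].\tag{14}$$

By the definition of $\mathcal P_M$ and Lemma 2(i), with probability at least $1/(2M)$ we have simultaneously

$$q\ge n/M,\qquad\psi^+\ge1/M,\qquad\nu\le C,\qquad s^2\ge c\,\mathbb Es^2 .$$

On this event $\gamma\ge c$ and $\sigma\ge cr$. The first term of (14) is therefore at most $-cr\min\{1,r\}$.

For the second term, put $Y=(\psi^+-\psi^-)(1+q/n)$, which lies in $[0,4K]$. Since $\sigma\le C(1+q/n)(D+s)$, the Cauchy–Schwarz inequality bounds this term by $Cr\sqrt{\mathbb EY}$.

Every eigenvalue of $\Gamma$ is at least $1/(an)$. Conditioning on all but one eigen-coordinate of $g$ gives, for every $\tau$,

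$$\mathbb P(|q-\tau|\le\eta\mid x,\nu)\le C\sqrt{\eta an}/\nu .$$

For each level $v\in[0,K]$, monotonicity of $\psi$ shows that the event $\psi^-\le v<\psi^+$ confines $q$ to an interval of length $2\eta$. Integrating over $v$,

$$\mathbb E[\psi^+-\psi^-\mid x,\nu]\le C\sqrt{\eta an}/\nu .$$

By Markov's inequality, $q\le N^C$ and $\nu\ge N^{-C}$ outside an event of probability at most $1/(8Km)$. Also $a\le N^M$. Hence $\mathbb EY\le1/(2m)+N^C\sqrt\eta$, where $C$ does not depend on $C_1$. Choosing $C_1$ large gives $\mathbb EY\le1/m\le\kappa$, and so

$$\mathbb EX'\le-cr\min\{1,r\}+Cr\sqrt\kappa .\tag{15}$$

**The upper tail:** By (12) and (13), $\mathbb EX'^2\le Cr^2$. Moreover $X'_+\le\psi^+|\zeta^0|$. By (11), this is stochastically dominated by

$$C\,\big|n\theta^\top(\Sigma/a-I)\theta\big|+C\,\big|\sqrt n\,\theta^\top\Sigma^{1/2}\mu/a\big|,$$

with $\theta$ uniform and independent of $x$. The first summand has sub-exponential norm at most $CD$. The second has the law of $Cs\,|\sqrt n\,\theta_1|$.

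Unless $s\equiv0$, the ratio $s^2/\mathbb Es^2$ is a convex combination of terms $(v^\top x)^2$ with $\|v\|=1$. By Jensen's inequality, $s$ has sub-Gaussian norm at most $Cr$. A product of two sub-Gaussian variables is sub-exponential, so $X'_+$ has sub-exponential norm at most $Cr$.

Using $e^z\le1+z+\frac12z^2e^{z_+}$, we obtain

$$\mathbb Ee^{uX}\le\mathbb Ee^{uX'}\le\exp\big(u\,\mathbb EX'+Cu^2r^2\big)\qquad\text{for }0\le u\le c/r .$$

Apply Chernoff's bound to $X$ and Bernstein's inequality to $s^2$. For every $t>0$, with probability at least $1-2e^{-t}$,

$$\frac1m\sum_iX_i\le\mathbb EX'+Cr\Big(\sqrt{\frac tm}+\frac tm\Big),\qquad\frac1m\sum_is_i^2\le Cr^2\Big(1+\frac tm\Big).\tag{16}$$

**Uniformity in $w$:** Give $\mathbb R^p$ the norm $\|(\Gamma(w),\Theta(w))\|_F$. On $\mathcal P_M$,

$$\|\Gamma\|_F\le Mn,\qquad\|\Theta\|_F^2\le\|\Gamma\|\operatorname{Tr}(\Theta^\top\Sigma\Theta)\le(Mn)^2,\qquad\|\Sigma\|\le nN^M,\qquad a\ge1/M .$$

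Together with $\Sigma-\Sigma'=\Sigma(\Gamma'-\Gamma)\Sigma'$, these bounds show that $q_i$, $\zeta_i$, $s_i^2$ and $r^2$ are $N^C$-Lipschitz on $\mathcal P_M$, on the event of Lemma 2(ii).

Hence $\mathcal P_M$ contains a deterministic net of at most $N^{Cp}$ points with the following property. For each $w\in\mathcal P_M$, there is a net point at which these quantities, and $r$, differ from their values at $w$ by at most $\eta/2$. Apply (16) at every net point, with $t$ a sufficiently large multiple of $p\log N$. The total failure probability is at most $\delta/2$.

Finally, let $w\in\mathcal P_M$ and let $\psi_i$ be weights as in the lemma. Each $\psi_i$ lies in the bracket $[\psi_i^-,\psi_i^+]$ of the corresponding net point. Therefore $\psi_i\zeta_i\le X_i+K\eta$, where $X_i$ is evaluated at that net point. Since $\eta\le\kappa\le1$, inequalities (15) and (16) give (8). ∎
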